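# COMBINING EXPERIMENTS IN THE "TWO-ARMED BANDIT" PROBLEM WITH TWO STATES OF NATURE

Claude

*Autonomous unpublished manuscript*

In the two-armed bandit with two states of nature and an infinite horizon, the optimal rule values an experiment through one number $W$, given by a Spitzer series. We ask how much $W$ can be created by combining experiments. For a product or a mixture, $W$ is at most $4/3$ times the sum or the weighted average of its values for the components, and $4/3$ is best possible. The same bound holds for sequential designs, if the expected sum is computed under the state for which it is larger. The proof determines $W$ within a factor $4/3$ from integrals involving a single observation. It is also shown that $\arcsin\sqrt W$ is a metric on probability distributions.

*AMS subject classifications.* Primary 62L05, secondary 62B15, 60G50.

*Key words and phrases.* Sequential design, information numbers, ladder variables, Wiener–Hopf factorization.

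## 1. Introduction and main results.

There are two states of nature, $\theta_1$ and $\theta_2$. An *experiment* $A=(P,Q)$ yields an observation with distribution $P$ under $\theta_1$ and $Q$ under $\theta_2$. Let $p,q$ be the densities with respect to a dominating measure, which will be left out of integrals. Let $p_n,q_n$ be the densities of $n$ independent observations, and define

$$W_A=W(P,Q)=\exp\Big\{-\sum_{n=1}^\infty \frac1n\int\min(p_n,q_n)\Big\}.\tag{1}$$

This number, introduced by Lorden (1977), is symmetric in $P$ and $Q$ and lies in $[0,1]$. It vanishes only when $P=Q$, because the $n$th integral is at most $(\int\sqrt{pq})^n$.

Keener (1985) considered a researcher who must choose between $A$ and $B$ at each of infinitely many stages. He pays $c_2$ for each use of $A$ under $\theta_2$, and $c_1$ for each use of $B$ under $\theta_1$. Keener proved that it is optimal to use $A$ when the posterior odds on $\theta_1$ exceed the *critical odds* $c_2W_B/(c_1W_A)$, and $B$ when they fall short. In this problem, then, information is measured by $W$.

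Can information in this sense be created by putting experiments together? Kullback–Leibler information cannot, since it is additive. But $W$ can. A coin with chance of heads $.55$ under $\theta_1$ and $.45$ under $\theta_2$ has $W=1/55=.018\ldots$. A test that reveals $\theta$ with probability $.04$, and otherwise says nothing, has $W=.04$. Performed together they have $W=.072$, about 24 percent more than the sum. Our main theorem gives the limit of this effect.

A *design* is a rule which at each stage $n$ selects an experiment $A(n)$ from a given countable family, as a measurable function of the earlier observations. Given $\theta$ and $A(n)$, the new observation is independent of the past. Randomization and stopping are included by allowing experiments with $P=Q$. The whole record is the outcome of a compound experiment $D$, and the total value of its ingredients is

$$C=\sum_{n=1}^\infty W_{A(n)}.$$

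Write $P_i$ and $E_i$ for probability and expectation under $\theta_i$. Two examples are the *product* $A_1\otimes\cdots\otimes A_k$, in which each $A_j$ is performed once, and the *mixture* $\sum\lambda_jA_j$, in which $j$ is drawn with probability $\lambda_j$ and announced, and then $A_j$ is performed.

**THEOREM 1.** *For every design,*

$$W_D\le \tfrac43\max(E_1C,\,E_2C)\tag{2}$$

*and*

$$W_D\le 2\min(E_1C,\,E_2C).\tag{3}$$

*In particular, $W\le\frac43\sum W_{A_j}$ for a product and $W\le\frac43\sum\lambda_jW_{A_j}$ for a mixture. In each of these two cases $4/3$ is best possible, even for two experiments with finitely many outcomes.*

Suppose that the arm $A$ in Keener's problem is replaced by a compound of several costly experiments, charged at their expected total cost under $\theta_2$. If the expected total cost is the same in both states, the critical odds are at least three quarters of those for the best single ingredient. For any design they are at least half. We do not know the best constant in (3).

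Inequality (2) comes from a comparison of $W$ with integrals that involve only one observation. Throughout, $s>1$ and $t>1$ are conjugate exponents, $1/s+1/t=1$. For $0\le u\le1$ and $x,y\ge0$ let

$$f_s(u)=\frac{u^s-su+s-1}{s(s-1)},\qquad F_s(x,y)=\begin{cases}y\,f_s(x/y),&x\le y,\\ x\,f_t(y/x),&y\le x,\end{cases}$$

with $F_s(0,0)=0$. Put

$$I_s(A)=\int F_s(p,q),\qquad I_A=\sup_{s>1}I_s(A).$$

**THEOREM 2.** *For every experiment, $I_A\le W_A\le\frac43 I_A$. Neither constant can be improved.*

Experiments can also be placed end to end, the pairs $(P,R)$ and $(R,Q)$ giving the pair $(P,Q)$. For this operation there is an inequality with no extra constant.

**THEOREM 3.** *On the probability distributions over any measurable space, $\arcsin\sqrt{W(P,Q)}$ is a metric. Hence $\sqrt W$ is a metric. For $\gamma>1/2$, $W^\gamma$ is not a metric even on a space of two points.*

This controls the effect of an error in the model on the optimal rule. If $(P,Q)$ is changed to $(P',Q')$, then $\sqrt W$ changes by at most $\sqrt{W(P,P')}+\sqrt{W(Q,Q')}$. None of the theorems requires absolute continuity, moments or a nonlattice condition.

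The bandit with two states was solved in the symmetric case by Feldman (1962). Keener's solution, like that of Gittins (1979) for independent arms, attaches a number to each arm separately. The same numbers $W$ appear in Lorden's (1977) nearly optimal sequential tests. For a continuous log likelihood ratio, $W(P,Q)$ is also the limiting probability that maximum likelihood locates a change from $P$ to $Q$ exactly (Hinkley, 1970), so the theorems apply to that probability as well. The expression of $W$ in ladder variables and its bound by the Kullback–Leibler numbers are classical. We know of no earlier bound of the form (2), and no earlier triangle inequality, for $W$.

Additivity of Kullback–Leibler information underlies the asymptotic theory of sequential design (Chernoff, 1959). Complementarity of signals in decision problems is studied by Börgers, Hernando-Veciana and Krähmer (2013) and Chen and Waggoner (2016), and Li and Liu (2026) compare experiments under sequential sampling. The $I_s$ are $f$-divergences in the sense of Csiszár (1967). One of them, $I_2=\frac12\int(p-q)^2/\max(p,q)$, is the average of two one-sided divergences used in concentration of measure by Marton (1996) and Samson (2000). An analogue of Theorem 3 for the square root of the Jensen–Shannon divergence is due to Endres and Schindelin (2003). Our starting point is the Wiener–Hopf factorization, for which see Chapter XII of Feller (1971).

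## 2. Proofs.

For repetitions of a fixed experiment let $S_n=\log(p_n/q_n)$, with $S_0=0$, and let

$$T^-=\inf\{n\ge1:S_n\le0\},\qquad T^+=\inf\{n\ge1:S_n>0\}.$$

The steps may equal $+\infty$ under $P_1$ and $-\infty$ under $P_2$. If $P\ne Q$, then $S_n\to+\infty$ under $P_1$ and $S_n\to-\infty$ under $P_2$. Let $U$ and $V$ be independent variables in $[0,1]$, with $U$ distributed as $\exp(S_{T^-})$ under $P_2$ and $V$ as $\exp(-S_{T^+})$ under $P_1$. If $P=Q$, take $U=V=1$. The first lemma is the Wiener–Hopf factorization in the form that we need.

**LEMMA 1.** *$W=E(1-U)\,E(1-V)$. If $\Phi$ is continuous on $[0,\infty)^2$ and homogeneous of degree one, then*

$$\int\Phi(p,q)=E\{\Phi(U,1)+\Phi(1,V)-\Phi(U,V)\}.\tag{4}$$

PROOF. Assume $P\neq Q$. For a measure $G$ on $\mathbb R$ with mass at most one, give each path of $n$ steps the weight $G^{\otimes n}$. Let $h^+(G)$ be the total weight of the paths from $0$ that end on first entering $(0,\infty)$ at a time $n\geq1$. Define $h^-(G)$ in the same way with $(-\infty,0]$. Sparre Andersen's formulas (Feller, 1971, Section XII.7, with the mass of $G$ as the argument of the generating function) state that

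$$1-h^+(G)=\exp\Big\{-\sum_{n\ge1}\frac{G^{*n}(0,\infty)}n\Big\},\qquad 1-h^-(G)=\exp\Big\{-\sum_{n\ge1}\frac{G^{*n}(-\infty,0]}n\Big\}.$$

For $0\le\alpha\le1$, apply these to

$$G_\alpha(dx)=e^{\alpha x}P_2(S_1\in dx)=e^{-(1-\alpha)x}P_1(S_1\in dx),\qquad x\in\mathbb R.$$

We have $h^-(G_\alpha)=EU^\alpha$ for $\alpha>0$, and $h^+(G_\alpha)=EV^{1-\alpha}$ for $\alpha<1$. In particular,

$$EU=P_1(T^-<\infty),\qquad EV=P_2(T^+<\infty).\tag{5}$$

Since $\int\min(p_n,q_n)=P_1(S_n\le0)+P_2(S_n>0)$, the product of the formulas for $h^-(G_1)$ and $h^+(G_0)$ gives the first assertion. The product of the two formulas for the same $\alpha\in(0,1)$ gives

$$1-\int p^\alpha q^{1-\alpha}=(1-EU^\alpha)(1-EV^{1-\alpha}).\tag{6}$$

By homogeneity, the difference between the two sides of (4) is $\int\Phi(z,1-z)\,\nu(dz)$ for a finite signed measure $\nu$ on $[0,1]$. By (6) it vanishes for $\Phi=x^\alpha y^{1-\alpha}$, $0<\alpha<1$. Uniqueness of two-sided Laplace transforms, in the variable $\log(z/(1-z))$, shows that $\nu$ vanishes on $(0,1)$. Finally, (4) holds for $\Phi=x$ and for $\Phi=y$, so $\nu$ has no mass at the endpoints. ∎

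Let $m=s+t-1$. Then $m\ge3$ and $(s-1)(t-1)=1$. Define

$$K(x,y)=\frac{x^{s-1}y^{t-1}}{\max(x,y)^m},\qquad J(x,y)=\int_0^x\!\!\int_0^yK(\sigma,\tau)\,d\tau\,d\sigma .$$

Both functions are unchanged when $(x,s)$ and $(y,t)$ are interchanged, and $J$ is homogeneous of degree one. With $\kappa=1/(s(s-1))$, integration gives

$$J(z,1)=(1+\kappa)z-\kappa z^s,\qquad 0\le z\le1.$$

It follows that for all $x,y\ge0$,

$$F_s(x,y)=x/t+y/s-J(x,y).\tag{7}$$

Since $1/t+\kappa s=1+\kappa$, the weighted inequality of arithmetic and geometric means gives $z^{1/t}+\kappa z^s\ge(1+\kappa)z$. That is,

$$J(z,1)\le z^{1/t},\qquad 0\le z\le1.\tag{8}$$

**LEMMA 2.** *For $x,y>0$ and $u,v\in[0,1]$,*

$$\int_{xu}^x\int_{yv}^yK(\sigma,\tau)\,d\tau\,d\sigma\le(1-u)(1-v)\,x^{1/t}y^{1/s}.$$

PROOF. We first show that

$$L(x,y,u,v):=x\int_{yv}^yK(x,\tau)\,d\tau+y\int_{xu}^xK(\sigma,y)\,d\sigma\le(1-uv)\,x^{1/t}y^{1/s}.\tag{9}$$

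By symmetry and homogeneity we may take $y=1$ and $x=z\le1$. Euler's identity gives $L(z,1,0,0)=J(z,1)$. So if $v\le z$,

$$L(z,1,u,v)=J(z,1)-\frac{(zu)^s}{s}-\frac{(vz^{1/t-1})^t}{t}\le z^{1/t}-uv\,z^{1/t},$$

by (8) and Young's inequality. If $z\le v$, then

$$L(z,1,u,v)=z^s\Big\{\int_v^1\tau^{-s}d\tau+\frac{1-u^s}s\Big\}=(z/v)^sL(v,1,u,v).$$

By the case just treated, this is at most $(z/v)^s(1-uv)v^{1/t}\le(1-uv)z^{1/t}$. Thus (9) holds.

Now let $g(\lambda)$ be the integral of $K$ over $[xu,\lambda x]\times[yv,\lambda y]$, for $\max(u,v)\le\lambda\le1$. It vanishes at $\lambda=\max(u,v)$, and by (9),

$$g'(\lambda)=\lambda^{-1}L(\lambda x,\lambda y,u/\lambda,v/\lambda)\le(1-uv/\lambda^2)\,x^{1/t}y^{1/s}.$$

The integral of $1-uv/\lambda^2$ from $\max(u,v)$ to $1$ is $(1-u)(1-v)$. ∎

Apply (4) to the function $(\sigma,\tau)\mapsto F_s(x\sigma,y\tau)$. The linear terms in (7) cancel, and Lemmas 1 and 2 give

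$$\int F_s(xp,yq)-F_s(x,y)=E\int_{xU}^x\int_{yV}^yK(\sigma,\tau)\,d\tau\,d\sigma\le W\,x^{1/t}y^{1/s}.\tag{10}$$

This holds for all $x,y\ge0$, all three expressions being zero when $xy=0$.

PROOF OF THEOREM 2. Taking $x=y=1$ in (10) shows that $I_s\le W$. When $P$ and $Q$ are singular, both equal one.

For the upper bound assume $W>0$. Let $a$ and $b$ be the distribution functions of $U$ and $V$, and let $\bar a$ and $\bar b$ be their integrals over $[0,1]$. Then $W=\bar a\bar b$, and by the equality in (10),

$$I_s=\int_0^1\!\!\int_0^1K(x,y)\,a(x)\,b(y)\,dy\,dx.$$

Define

$$\hat a(z)=z^{-s}\int_0^zx^{s-1}a(x)\,dx=\int_0^1w^{s-1}a(zw)\,dw,$$

and define $\hat b$ in the same way from $b$ and $t$. Both are nondecreasing. Put $a_0=\hat a(1)$ and $a_1=\int_0^1\hat a$, and define $b_0,b_1$ likewise. Fubini's theorem gives

$$\bar a=a_0+(s-1)a_1,\qquad \bar b=b_0+(t-1)b_1.$$

Substitute

$$\max(x,y)^{-m}=1+m\int_{\max(x,y)}^1z^{-s-t}\,dz$$

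in $K$. Chebyshev's inequality for two nondecreasing functions then gives

$$I_s=a_0b_0+m\int_0^1\hat a\,\hat b\ \ge\ a_0b_0+m\,a_1b_1.$$

Using $(s-1)(t-1)=1$, we obtain

$$\begin{aligned}(m+1)I_s-mW&\ge\{a_0-m(s-1)a_1\}\{b_0-m(t-1)b_1\}\\&=(m+1)^2\Big\{a_0-\frac{m}{m+1}\,\bar a\Big\}\Big\{b_0-\frac m{m+1}\,\bar b\Big\}.\end{aligned}\tag{11}$$

It remains to choose $s$. Recall that $m/(m+1)\ge3/4$, and note that $a_0=\int_0^1x^{s-1}a(x)\,dx\le1/s$ and $b_0\le1/t$. In the last line of (11), the first factor in braces is therefore negative for large $s$, and the second is negative for $s$ near $1$. The first is continuous in $s$. Either it vanishes for some $s$, or it is negative for all $s$, in which case the product is positive for $s$ near $1$. In both cases there is an $s$ with

$$I_s\ge\frac m{m+1}\,W\ge\frac34\,W.$$

The next proof shows that a constant smaller than $4/3$ here would carry over to (2), where it is impossible. ∎

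PROOF OF THEOREM 1. Let $D_n$ consist of the first $n$ stages, with densities $p^{(n)},q^{(n)}$. Apply (10) to the experiment $A(n+1)$, with $x=p^{(n)}$ and $y=q^{(n)}$, and integrate over the past. Since $x^{1/t}y^{1/s}\le x/t+y/s$,

$$I_s(D_{n+1})-I_s(D_n)\le t^{-1}E_1W_{A(n+1)}+s^{-1}E_2W_{A(n+1)}.$$

By homogeneity, $I_s$ does not depend on the dominating measure. Take it to be the sum of the two distributions of the whole record. Then $p^{(n)}$ and $q^{(n)}$ are bounded martingales converging to the densities $p_D,q_D$, so $I_s(D_n)\to I_s(D)$. As $I_s(D_0)=0$,

$$I_s(D)\le t^{-1}E_1C+s^{-1}E_2C.$$

This holds for every $s$, and (2) follows from $W_D\le\frac43I_D$.

For (3), let $\Phi(x,y)=\{(x-y)^+\}^2/(2x)$, with $\Phi(0,y)=0$. For any experiment and any $x>0$, $y\geq0$, (4) gives

$$\int\Phi(xp,yq)-\Phi(x,y)=E\int_{yV}^y\Big\{\Big(1-\frac\tau x\Big)^+-\Big(1-\frac\tau{xU}\Big)^+\Big\}d\tau\le yW,$$

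because the integrand is at most $1-U$. (Its second term is read as zero when $U=0$.) The bound is trivial for $x=0$. Summing over the stages as before,

$$\int\Phi(p_D,yq_D)-\Phi(1,y)\le y\,E_2C,\qquad y\ge0.\tag{12}$$

Now let $U,V$ belong to $D$, and assume $W_D>0$, so that $EV<1$. Let $Y_j$ be a product of $j$ independent copies of $V$, independent of $U$, with $Y_0=1$. Put

$$g_j=E\{\Phi(1,Y_j)-\Phi(U,Y_j)\}.$$

Set $y=Y_j$ in (12), use (4) and take expectations. The result is $g_{j+1}-g_j\le(EV)^jE_2C$. Here $g_0=0$, and $g_j\to\frac12E(1-U)$ because $Y_j\to0$. Summation gives $\frac12E(1-U)\le E_2C/E(1-V)$, that is, $W_D\le2E_2C$. Interchanging the states completes (3).

To see that $4/3$ is best, fix $0<\delta<1/2$. Let $A$ be a coin with chance of heads $(1+\delta)/2$ under $\theta_1$ and $(1-\delta)/2$ under $\theta_2$. Let $A^\beta$ be the mixture that performs $A$ with probability $\beta>0$ and otherwise reveals $\theta$. Its log likelihood ratio is a multiple of a simple random walk until $\theta$ is revealed. With $r=\{1-(1-\delta^2)\beta^2\}^{1/2}$, the first passage generating function of the simple walk gives

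$$P_2(T^+<\infty)=\frac{1-r}{\beta(1+\delta)}.$$

By symmetry, this is also the chance under $\theta_1$ that the walk ever falls one step below its start. Conditioning on the first step,

$$P_1(T^-<\infty)=\frac{\beta(1-\delta)}2+\frac{1-r}2.$$

So by (5) and Lemma 1,

$$W_{A^\beta}=\frac{(r+\beta\delta)^2-(1-\beta)^2}{2\beta(1+\delta)}.$$

For $\beta=1$ we have $r=\delta$, and for $\beta=1-4\delta^2$ we have $r=3\delta-4\delta^3$. With the latter value of $\beta$,

$$W_A=\frac{2\delta^2}{1+\delta},\qquad W_{A^\beta}=8\delta^2(1-\delta).\tag{13}$$

The weighted average of $W$ over the two components of $A^\beta$ is $\beta W_A+1-\beta\sim6\delta^2$ as $\delta\to0$. The ratio therefore tends to $4/3$.

Next let $B$ reveal $\theta$ with probability $1-\beta$ and otherwise say nothing. By (1), $W_B=4\delta^2$ and $W_{A\otimes B}=W_{A^\beta}$. Again $W_{A\otimes B}/(W_A+W_B)\to4/3$. The example in Section 1 is $\delta=.1$. ∎

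Theorem 3 needs two more lemmas.

**LEMMA 3.** *If $P\ne Q$, then $\sum_{n=0}^\infty P_2(S_n\ge0)\le1/W$.*

PROOF. Let $H^\pm$ be the possibly defective distributions on $\mathbb R$ of $S_{T^\pm}$ under $P_2$, and let $M^\pm=\sum_{j\ge0}(H^\pm)^{*j}$. For $0<\alpha<1$, the integrals of $e^{\alpha x}$ against $H^-$ and $H^+$ are $EU^\alpha$ and $EV^{1-\alpha}$. Taking reciprocals in (6) and inverting the transforms gives

$$\sum_{n\ge0}G_0^{*n}=M^-*M^+.$$

For $y\ge0$, $M^+[y,\infty)$ is the expected number of strict ascending ladder points in $[y,\infty)$, the origin being counted as a ladder point. Apply the Markov property at the first of them, and the maximal inequality to the supermartingale $e^{S_n}$. This gives

$$M^+[y,\infty)=\frac{P_2(S_n\ge y\text{ for some }n\ge0)}{1-EV}\le\frac{e^{-y}}{1-EV}.$$

Hence the sum in the lemma equals

$$\int M^+[-x,\infty)\,M^-(dx)\le\frac{\int e^xM^-(dx)}{1-EV}=\frac1{(1-EU)(1-EV)}=\frac1W.\qquad∎$$

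For distributions $P$ and $R$, with $n$-sample densities $p_n$ and $r_n$, define

$$w_P(\beta)=\exp\Big\{-\sum_{n=1}^\infty\frac1n\int\min(p_n,\beta^nr_n)\Big\},\qquad0<\beta<1.$$

**LEMMA 4.** *$w_P(\beta)\le1-\beta\{1-W(P,R)\}$.*

PROOF. Write $w=w_P$. Complete $\beta R$ to a probability distribution $R_\beta$ by placing mass $1-\beta$ at a new point. Then $w(\beta)=W(P,R_\beta)$ and $R_\beta\ne P$.

On $[0,\beta_0]$, the $n$th term of the series is Lipschitz in $\beta$ with constant $\beta_0^{n-1}$. So $w$ is locally Lipschitz on $(0,1)$, and the series may be differentiated termwise almost everywhere. This gives

$$-\frac{\beta w'(\beta)}{w(\beta)}=\sum_{n=1}^\infty\int_{\{p_n>\beta^nr_n\}}\beta^nr_n=\sum_{n=1}^\infty P_2(S_n>0)\le\frac1{w(\beta)}-1.$$

Here $S_n$ belongs to the experiment $(P,R_\beta)$, and the last step is Lemma 3, whose term $n=0$ equals one. Thus $-\beta w'\le1-w$, so $(1-w(\beta))/\beta$ is nonincreasing. By monotone convergence, its limit as $\beta\uparrow1$ is $1-W(P,R)$. ∎

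PROOF OF THEOREM 3. Only the triangle inequality is in question. Write $W(P,R)=\sin^2\varphi$ and $W(Q,R)=\sin^2\psi$, with $\varphi,\psi\in[0,\pi/2]$. We may assume that $\varphi,\psi>0$ and $\varphi+\psi<\pi/2$.

For any real $x,y,z$,

$$\min(x,z)+\min(y,z)\le\min(x,y)+z.$$

Take $(x,y,z)=(p_n,q_n,\beta^nr_n)$, integrate, divide by $n$ and sum. Together with Lemma 4, this yields

$$(1-\beta)\,W(P,Q)\le w_P(\beta)\,w_Q(\beta)\le(1-\beta\cos^2\varphi)(1-\beta\cos^2\psi).$$

Choose $1-\beta=\tan\varphi\tan\psi$, which lies in $(0,1)$. The two factors on the right become

$$\frac{\sin\varphi\,\sin(\varphi+\psi)}{\cos\psi}\qquad\text{and}\qquad\frac{\sin\psi\,\sin(\varphi+\psi)}{\cos\varphi}.$$

Therefore $W(P,Q)\le\sin^2(\varphi+\psi)$, as required. Since the sine is increasing and concave on $[0,\pi/2]$ and vanishes at zero, $\sqrt W$ is also a metric.

For the last assertion, let $(P,Q)$ be the coin in (13) and let $R$ be a fair coin. Apply (6) to $(P,R)$ and use $1-u^\alpha\ge\alpha(1-u)$ in each factor. Dividing by $\alpha$ and letting $\alpha\to0$ gives the usual Kullback–Leibler bound,

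$$W(Q,R)=W(P,R)\le-\tfrac12\log(1-\delta^2)\sim\delta^2/2.$$

But $W(P,Q)\sim2\delta^2$ as $\delta\to0$. The triangle inequality for $W^\gamma$ thus requires $4^\gamma\le2$. ∎

Finally, let costs be discounted by a factor $0\le\beta<1$. Keener (1985, Corollary 1) showed that the critical odds are then obtained by multiplying the $n$th term of (1) by $\beta^n$. As he observed, this amounts to letting each trial reveal $\theta$ with probability $1-\beta$. In the notation above, now used for arbitrary experiments, the critical odds are $c_2W_{B^\beta}/(c_1W_{A^\beta})$.

Since $F_s(1,0)+F_s(0,1)=1$, we have $I_s(A^\beta)=1-\beta+\beta I_s(A)$. Theorem 2, applied to $A^\beta$ and $B^\beta$, now locates the optimal rule for all discount factors at once, with no series to sum.

**COROLLARY 1.** *Suppose that $W_A$ and $W_B$ are positive. For every $0\le\beta\le1$, the critical odds lie between $3/4$ and $4/3$ times*

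$$\frac{c_2\,(1-\beta+\beta I_B)}{c_1\,(1-\beta+\beta I_A)}.$$
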